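\documentclass[aps,prl,onecolumn,amssymb,amsmath]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Large deviations and phase transitions of the particle number in the trapped electron gas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study $N$ electrons in three dimensions with Coulomb repulsion, held at an arbitrary fixed density by a smooth trap of quadratic growth. At every fixed positive temperature we prove a large deviation principle for their empirical density, with speed proportional to $N^{5/3}$. The rate function is the action of a pressureless charged fluid in imaginary time. For the harmonic trap we obtain the rate function $\psi_L(\kappa)$ of the fraction $\kappa$ of electrons in a centered ball of radius $L$. This second result holds at positive temperature and also in the exact ground state, where $\psi_L$ is a single integral of elementary functions. The function $\psi_L$ has a cubic singularity at its zero when $L$ is in the bulk, and vanishes linearly when $L$ is in the tail, with an explicit crossover at the edge. The lower bounds require control of the cancellations between fermionic paths. We obtain it from a convexity property of imaginary-time evolution, without positivity, integrability or weak coupling.
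\end{abstract}

\maketitle

Single fermions can now be imaged inside a trapped cloud \cite{haller}, so that the number of particles in a region is a measurable random variable. Its rare values depend on the many-body wavefunction far from its maximum, where usual approximations give little information.

For free fermions on a line in a harmonic trap, the ground state is described by a Gaussian random matrix. Marino, Majumdar, Schehr and Vivo \cite{MMSV} used this to compute the large deviation function of the number $N_L$ of particles in $[-L,L]$. They found a phase transition at the mean value and three regimes in $L$: bulk, edge and tail. The same mapping covers inverse-square interactions on the line \cite{MMSV2,SLMS}. In higher dimension, determinantal methods give large deviations for free fermions \cite{berman,GLS,DLS}. For interacting fluids, Abanov \cite{abanov} proposed to compute rare probabilities from a hydrodynamic action in imaginary time, and this approach has produced many predictions \cite{YK,AG,KA,shape}. Rigorous results include rarefied gases with short-range forces \cite{GLM}, bounds of the correct order for spin systems with a positive path representation \cite{CNS}, and quasi-one-dimensional jellium with Boltzmann statistics \cite{HJJ}. For \emph{classical} Coulomb gases, macroscopic charge fluctuations are well understood \cite{JLM,CGZ,CFLV}.

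To our knowledge, no such result is available for the three-dimensional electron gas. Its ground state is unknown, and its path integral is an alternating sum over permutations. Dropping the signs bounds a probability from above, but does not tell whether the sum is in fact much smaller. In this Letter we show that the cancellations do not affect the leading exponential order, and we compute the resulting rate functions.

We take $N$ spin-$\frac12$ fermions in $\R^3$ with pair potential $g(x)=1/|x|$, in atomic units. The trap is $\omega^2R^2V(x/R)$, where $\omega>0$ is fixed and $R=(N/\omega^2)^{1/3}$. We assume that
\begin{equation}\label{V}
V\text{ is smooth, its derivatives of order at least two are bounded, and }V(x)\ge c|x|^2-C\text{ with }c>0.
\end{equation}
For $V=|x|^2/2$ the trap does not depend on $N$, and the electrons fill a ball of radius $R$ with density $3\omega^2/4\pi$. Thus $N\to\infty$ is a thermodynamic limit at any prescribed density. With lengths measured in units of $R$, the Hamiltonian is $\omega H/h$, where
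\begin{equation}\label{H}
H=T+\sum_iV(x_i)+\frac1N\sum_{i<j}g(x_i-x_j),\qquad T=-\frac{h^2}2\sum_i\Delta_i,\qquad h=\omega^{1/3}N^{-2/3}.
\end{equation}
At temperature $\omega/\beta$ the state is proportional to $e^{-\beta H/h}$ on the antisymmetric subspace. We put $\tau=\beta/2$, $\mu_N=N^{-1}\sum_i\delta_{x_i}$ and $\mu(f)=\int f\,\dd\mu$.

To state the results, let $D(\nu)=\iint g(x-y)\,\dd\nu(x)\dd\nu(y)$, and let $\mathcal E(\rho)=\rho(V)+\frac12D(\rho)$ be the classical energy of a probability measure $\rho$. For a probability measure $\Pi$ on continuous paths $\gamma:[0,\tau]\to\R^3$, write $\rho_t$ for the law of $\gamma_t$ and set
\begin{equation}\label{action}
\mathcal J(\Pi)=\int_0^\tau\Big[\frac12\int|\dot\gamma_t|^2\,\dd\Pi+\mathcal E(\rho_t)\Big]\dd t,\qquad
\mathcal A(\mu)=\inf\{\mathcal J(\Pi):\rho_\tau=\mu\}.
\end{equation}
Paths outside $H^1$ have infinite action. Clearly $\min\mathcal A=\tau\min\mathcal E$.

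\begin{theorem}\label{T1}
Assume \eqref{V}, and fix $\omega>0$ and $0<\beta<\infty$. In the Gibbs state, $\mu_N$ satisfies a large deviation principle for the weak topology, with speed $N/h=\omega^{-1/3}N^{5/3}$ and good convex rate function
\[
I_\beta(\mu)=2\mathcal A(\mu)-\beta\min\mathcal E .
\]
\end{theorem}

Keeping only constant paths in \eqref{action} would give the classical rate $\beta(\mathcal E-\min\mathcal E)$. The true rate is smaller in general, at every temperature, because the gas can tunnel into the rare configuration.

Now let $V=|x|^2/2$, and let $N_L$ count the electrons with $|x_i|\le L$. The typical value of $N_L/N$ is $\kappa_L^\star=\min(L^3,1)$. By Newton's theorem, a spherical shell enclosing the charge fraction $a^3$ moves in the potential
\[
W_a(s)=\frac{s^2}2+\frac{a^3}s-\frac{3a^2}2=(s-a)^2\Big(\frac12+\frac as\Big).
\]
The action needed to bring it to radius $r$ is
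\begin{align}
S_\beta(a,r)&=\min\Big\{\int_0^\tau\Big[\frac{\dot s^2}2+W_a(s)\Big]\dd t:\ s\ge0,\ s_\tau=r\Big\}\qquad(\beta<\infty),\label{Sb}\\
S_\infty(a,r)&=\int_a^r(s-a)\sqrt{1+\frac{2a}s}\,\dd s
=\frac{r-a}2\sqrt{r(r+2a)}-\frac{3a^2}2\ln\frac{r+a+\sqrt{r(r+2a)}}{(2+\sqrt3)\,a}.\label{Sinf}
\end{align}

\begin{theorem}\label{T2}
Let $V=|x|^2/2$, and fix $\omega>0$, $L>0$ and $0<\beta\le\infty$. For $\beta<\infty$ take the Gibbs state. For $\beta=\infty$ take any ground state of $H$, or more generally any eigenstate whose energy satisfies $E_N/N\to\min\mathcal E=9/10$. Then $N_L/N$ satisfies a large deviation principle on $[0,1]$ with speed $N/h$ and rate function
\begin{equation}\label{psi}
\psi_L(\kappa)=2\,\Big|\int_\kappa^{\kappa_L^\star}S_\beta(m^{1/3},L)\,\dd m\Big| .
\end{equation}
\end{theorem}

Thus $\psi_L(\kappa)$ gives the decay of the probability that $|N_L/N-\kappa|<\epsilon$, with $N\to\infty$ and then $\epsilon\to0$. We make no claim about the asymptotics for a single value of $N_L$.

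Complete proofs are in the Supplemental Material below. The main idea is as follows. We multiply a solution of $h\partial_t\Psi=-H\Psi$ by a one-body weight adapted to the optimal fluid motion. The norm of the product decays at the predicted rate, plus an excess energy. A strong cancellation would require this excess to become large. Its time derivative, however, is a variance with a minus sign plus a term caused by the deformation of the fluid, and the second term is bounded by a multiple of the excess itself. Initially the excess is small, because the Fermi energy $h^2N^{2/3}$ tends to zero in the units \eqref{H}. So it stays small, whatever the signs of $\Psi$.

The variance identity is the logarithmic convexity method of Agmon and Nirenberg \cite{AN}, with a backward heat weight as in Poon's work \cite{poon}. The excess is a modulated energy of the kind used for real-time mean-field limits by Serfaty \cite{serfaty} and by Golse and Paul \cite{GP}. Their estimates assume Lipschitz velocities, which we do not have in Theorem \ref{T1}. We extend Serfaty's inequality to velocities that obey only a one-sided derivative bound in the vacuum. We also need a bound on the optimal density. For this we adapt an argument of Loeper \cite{loeper}, who studied the action \eqref{action} on a torus because it governs the reconstruction of the early Universe \cite{cosmo}: repulsion in imaginary time acts as gravitation in real time.

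We now read off the three regimes from \eqref{psi}. The minimizer in \eqref{Sb} stays between $a$ and $r$. There $W_a(s)\sim\frac32(s-a)^2$ as $r/a\to1$, and solving the quadratic problem gives
\begin{equation}\label{quad}
2S_\beta(a,r)\sim c_\beta(r-a)^2,\qquad c_\beta=\sqrt3\,\tanh(\sqrt3\,\beta/2).
\end{equation}
By \eqref{Sinf} this also holds for $\beta=\infty$, with $c_\infty=\sqrt3$. Note that $\sqrt3\,\omega$ is the plasma frequency.

{\it The bulk, $0<L<1$.} Inserting \eqref{quad} in \eqref{psi}, we find
\[
\psi_L(\kappa_L^\star+\delta)\sim\frac{c_\beta}{27L^4}\,|\delta|^3\qquad(\delta\to0).
\]
This third-order singularity replaces the law $\delta^2/\ln(1/|\delta|)$ of \cite{MMSV}. At high temperature $c_\beta\simeq3\beta/2$, which is the cubic law of classical plasmas \cite{JLM}. At low temperature the coefficient saturates. For $\beta=\infty$, differentiating \eqref{psi} at $\kappa=0$ gives $\partial_L\psi_L(0)=6L^4\int_0^1a^2(1-a)\sqrt{1+2a}\,\dd a$. Hence removing all but a vanishing fraction of the electrons from a centered ball of physical radius $\ell=LR$ costs
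\[
\frac Nh\,\psi_L(0)=\frac{2(27\sqrt3-8)}{525}\,\omega^3\ell^5 .
\]

{\it The tail, $L>1$.} Here $\kappa_L^\star=1$, and the rate function has only one side:
\[
\psi_L(1-\delta)\sim2S_\beta(1,L)\,\delta\qquad(\delta\downarrow0).
\]
The slope is the tunnelling action of one electron that leaves the surface of the cloud and reaches radius $L$.

{\it The edge, $L\to1$.} As $(L,\kappa)\to(1,1)$, formula \eqref{quad} applies on the whole range of integration, and
\[
\psi_L(\kappa)\sim c_\beta\,\big|(L-\kappa^{1/3})^3-(L-1)_+^3\big| .
\]
This joins the cubic and linear laws. In particular $\psi_L(1)\sim c_\beta(1-L)^3$ as $L\uparrow1$, while $\psi_L(1)=0$ for $L\ge1$. The third-order transition of the confined classical gas \cite{CFLV} therefore has a counterpart in the electronic ground state.

To conclude, the macroscopic density fluctuations of the trapped electron gas at positive temperature are given exactly by an imaginary-time fluid action, at any density. The same holds for the number of electrons in a centered ball in the ground state of the harmonic trap. Two questions are left open. We do not prove the analogue of Theorem \ref{T1} for non-radial profiles in the exact ground state, which would need control of irregular flows over an infinite time. Nor do our estimates reach the scale of typical fluctuations, so they do not determine the number variance.

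\section*{Supplemental Material}

Constants $C,c>0$ may depend on $V$, $\beta$, $\omega$ and on the test function or profile under study. They do not depend on $N$, on the smoothing length $\eta$ or on the time step $\theta$.

Fix a smooth radial probability density $\chi$ supported in the unit ball, and let $\chi_r=r^{-3}\chi(\cdot/r)$. Then $g*\chi_r\le C/r$. We use Newton's theorem in the following form. If $\sigma$ is a radial probability density supported in $\{|x|\le r\}$, then $g-g*\sigma$ is nonnegative, radially nonincreasing and zero for $|x|>r$, and its gradient is at most $|x|^{-2}$ in norm.

\subsection*{I. The modulated energy}

For a bounded, compactly supported probability density $\rho$, define
\[
F=\frac1{N^2}\sum_{i<j}g(x_i-x_j)-\mu_N(g*\rho)+\frac12D(\rho),\qquad U=V+g*\rho .
\]
Then
\begin{equation}\label{split}
H/N=T/N+F+\mu_N(U)-\tfrac12D(\rho).
\end{equation}
Following Onsager \cite{onsager}, we smear the charges. Given radii $r_i>0$, put
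\[
\sigma_i=\chi_{r_i}(\cdot-x_i),\quad \nu=\frac1N\sum_i\sigma_i-\rho,\quad k_i=g-g*\chi_{r_i},\quad k_{ij}=g-g*\chi_{r_i}*\chi_{r_j}.
\]
Expanding $D(\nu)$ gives the identity
\begin{equation}\label{ons}
F=\frac12D(\nu)+\frac1{N^2}\sum_{i<j}k_{ij}(x_i-x_j)-\frac1N\sum_ik_i*\rho(x_i)-\frac1{2N^2}\sum_i\frac{D(\chi)}{r_i}.
\end{equation}
Taking all $r_i=N^{-1/3}$, we get
\begin{equation}\label{Flow}
F\ge\tfrac12D(\nu)-C(1+\|\rho\|_\infty)N^{-2/3}.
\end{equation}
Also $|\nu(\varphi)|\le\|\nabla\varphi\|_2D(\nu)^{1/2}$ for $\varphi\in C_c^\infty$. Hence, if the mean of $F$ is at most $o(1)$ along a sequence of states, then $\mu_N\to\rho$ weakly in probability.

We will use the following \emph{trial state} for $\rho$. Cut space into cubes $Q$ of side $N^{-1/6}$. In each cube meeting $\supp\rho$, place $N\rho(Q)+O(1)$ points on a regular grid, with $N$ points in all and mutual distances at least $cN^{-1/3}$. Center a rescaled copy of a fixed smooth orbital, of radius $cN^{-1/3}/4$, at each point, and form the Slater determinant with all spins up. In this state
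\begin{equation}\label{trial}
\langle T\rangle/N\le Ch^2N^{2/3}\to0,\qquad \mu_N\to\rho\ \text{ and }\ F\to0\ \text{ uniformly on its support}.
\end{equation}
For the last assertion, the pairs at distance less than $\epsilon$ contribute $O(\epsilon^2)$ by separation, and the rest of the sum converges because $\mu_N\to\rho$.

Given a vector field $v$, a dot on $F$, or on a function of $(t,x)$, denotes the derivative in time when every particle moves with velocity $v$. Thus $\dot F=\partial_tF+\sum_iv(x_i)\cdot\nabla_iF$.

\begin{lemma}\label{L1}
Let $\rho_t\le M$ be compactly supported probability densities with $\partial_t\rho+\dv J=0$, and let $0<\eta\le1$. Suppose that at a given time, for all $x,x'\in\R^3$ and $y\in\supp\rho$,
\begin{equation}\label{hyp}
(v(x)-v(x'))\cdot(x-x')\ge-\lambda|x-x'|^2,\qquad |v(x)-v(y)|\le\lambda(|x-y|+\eta),\qquad |J-\rho v|\le\lambda\eta\rho .
\end{equation}
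Put $\varepsilon=\eta^2+(N\eta)^{-1}$. There is $C_1$, depending only on $M$, such that at every configuration of distinct points
\[
F+C_1\varepsilon\ge0,\qquad \dot F\le C_1\lambda\,(F+C_1\varepsilon).
\]
\end{lemma}

\begin{proof}
Let $d(x)=\eta+\operatorname{dist}(x,\supp\rho)$, and use \eqref{ons} with $r_i=\alpha\,d(x_i)$, where $0<\alpha\le\frac12$. The ball $B(x_i,r_i)$ can meet $\supp\rho$ only if $r_i\le\eta$. So the last two terms of \eqref{ons} are $O_\alpha(\varepsilon)$, while the first two are nonnegative.

Take first $\alpha=\frac12$. There is an absolute $c_0\in(0,1)$ such that $k_{ij}(x)\ge g(x)/2$ for $|x|\le c_0d(x_i)$. Therefore
\[
Q:=\frac1{N^2}\sum_{i\ne j}g(x_i-x_j)\,\mathbf 1\{|x_i-x_j|\le c_0d(x_i)\}\le C(F+C\varepsilon).
\]
From now on take $\alpha=c_0/4$. Then \eqref{ons} gives $D(\nu)\le C(F+C\varepsilon)$. Since $d$ is $1$-Lipschitz, every pair whose balls overlap is counted in $Q$. It remains to show that $\dot F\le C\lambda(D(\nu)+Q+\varepsilon)$.

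Identity \eqref{ons} holds for arbitrary fixed radii, so we may differentiate it with the radii frozen. The last term is then constant. By Newton's theorem and the first condition in \eqref{hyp},
\[
(v(x_i)-v(x_j))\cdot\nabla k_{ij}(x_i-x_j)\le\lambda\,g(x_i-x_j),
\]
and the left side vanishes unless the balls overlap. So the second term contributes at most $\lambda Q$. The derivative of $k_i*\rho(x_i)$ is
\[
\int\nabla k_i(x_i-y)\cdot\big(v(x_i)\rho(y)-J(y)\big)\,\dd y=O(\lambda\eta^2),
\]
by the other two conditions and because it vanishes unless $r_i\le\eta$.

The derivative of $\frac12D(\nu)$ is $\int\tilde J\cdot\nabla u$, where $u=g*\nu$ and $\tilde J=N^{-1}\sum_iv(x_i)\sigma_i-J$. On a maximal $\eta$-separated subset of $\supp\rho$, the field $v$ is $2\lambda$-Lipschitz. Extend this restriction to a $2\lambda$-Lipschitz field $w$ on $\R^3$. Then $|v-w|\le4\lambda d$ everywhere, so
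\[
\tilde J=w\nu+e,\qquad |e|\le C\lambda\Big(\frac1N\sum_ir_i\sigma_i+\eta\rho\Big).
\]
We have $r_ir_j\int\sigma_i\sigma_j\le C/\max(r_i,r_j)$. For $i\ne j$ this is at most $Cg(x_i-x_j)$ if the balls overlap, and the integral is zero otherwise. Hence $\|e\|_2^2\le C\lambda^2(Q+\varepsilon)$. Finally, $-\Delta u=4\pi\nu$, and integration by parts gives
\[
\int\nu\,w\cdot\nabla u=\frac1{4\pi}\int\Big[\nabla w:(\nabla u\otimes\nabla u)-\frac12|\nabla u|^2\dv w\Big]\le C\lambda\|\nabla u\|_2^2 .
\]
Since $\|\nabla u\|_2^2=4\pi D(\nu)$, the Cauchy--Schwarz inequality for $\int e\cdot\nabla u$ completes the proof.
\end{proof}

\subsection*{II. Tilted states}

Let $\Psi_t\neq0$ solve $h\partial_t\Psi=-H\Psi$. Given densities $\rho_t$ and a real weight $\phi_t(x)$, set
\[
\Phi_t=e^{N\mu_N(\phi_t)/h}\,\Psi_t,\qquad v=\nabla\phi,\qquad \zeta=U-\partial_t\phi-\tfrac12|v|^2,\qquad K_t=T/N+F+\mu_N(\zeta).
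\]
Brackets denote expectations in the normalized state $\Phi_t/\|\Phi_t\|$.

In our two applications, $\phi$ is smooth in $x$, and $U$, $\zeta$ and the spatial derivatives of $\phi$ are $C^1$ in $(t,x)$. Moreover, locally uniformly in $t$, one of the following holds. Either $v$ has compact support, or $e^{\phi/h}$ has Gaussian decay and the derivatives just mentioned grow at most polynomially.

\begin{lemma}\label{L2}
In this setting, suppose that the Hessian satisfies $\nabla^2\phi_t\ge-\lambda$. Then
\begin{align}
\frac hN\,\frac{\dd}{\dd t}\ln\|\Phi_t\|&=\tfrac12D(\rho_t)-\langle K_t\rangle,\label{norm}\\
\frac{\dd}{\dd t}\langle K_t\rangle&\le\Big\langle2\lambda\frac TN+\dot F+\mu_N\Big(\dot\zeta+\frac{h^2}4\Delta^2\phi\Big)\Big\rangle.\label{freq}
\end{align}
\end{lemma}

\begin{proof}
Conjugating $H$ by the weight and using \eqref{split},
\[
\partial_t\Phi=-\frac Nh\Big(K_t-\tfrac12D(\rho_t)\Big)\Phi-\mathcal B\Phi,\qquad \mathcal B=\sum_i\Big(v(x_i)\cdot\nabla_i+\tfrac12\dv v(x_i)\Big).
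\]
The operator $K_t$ is symmetric and $\mathcal B$ is antisymmetric. This gives \eqref{norm}, and
\[
\frac{\dd}{\dd t}\langle K\rangle=\langle\partial_tK\rangle-\frac{2N}h\Big(\frac{\|K\Phi\|^2}{\|\Phi\|^2}-\langle K\rangle^2\Big)-\frac{2\operatorname{Re}(K\Phi,\mathcal B\Phi)}{\|\Phi\|^2}.
\]
The middle term is nonpositive. For a multiplication operator $G$, and for $T$, integration by parts gives
\begin{align*}
-2\operatorname{Re}(G\Phi,\mathcal B\Phi)&=\sum_i\int v(x_i)\cdot\nabla_iG\,|\Phi|^2,\\
-2\operatorname{Re}(T\Phi,\mathcal B\Phi)&=h^2\sum_i\int\Big[-\nabla^2\phi(x_i)(\nabla_i\bar\Phi,\nabla_i\Phi)+\tfrac14\Delta^2\phi(x_i)|\Phi|^2\Big].
\end{align*}
This proves \eqref{freq}.

To justify the calculation, note that $H$ has the domain of the harmonic oscillator, and that $\Psi_t$ is $C^1$ in this domain at interior times. So is $\Phi_t$, and in the case of Gaussian decay it is $C^1$ in $H^2$ with any polynomial weight. The two identities hold for $\Phi\in C_c^\infty$ and extend by density. The only singular term, $(v(x_i)-v(x_j))\cdot\nabla g(x_i-x_j)$, is bounded by a polynomial times $g(x_i-x_j)$ and is controlled by Hardy's inequality.
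\end{proof}

\subsection*{III. The optimal fluid motion}

Assume \eqref{V} and $\beta<\infty$. The functional $\mathcal J$ is convex and lower semicontinuous, and it controls $\int\|\gamma\|_{H^1}^2\dd\Pi$. So its sublevel sets are compact, the infimum in \eqref{action} is attained when it is finite, and $\mathcal A$ is convex with compact sublevel sets. Define
\[
\Lambda(f)=\sup_\mu\,[\mu(f)-\mathcal A(\mu)].
\]

\begin{lemma}\label{L3}
Let $f$ be smooth, with bounded derivatives of all positive orders. There is a compactly supported path measure $\Pi$, whose marginals have densities $\rho_t\le M$ for $0\le t\le\tau$, such that every $\gamma\in\supp\Pi$ minimizes
\[
\mathcal L(\gamma)=\int_0^\tau\Big[\tfrac12|\dot\gamma_t|^2+U_t(\gamma_t)\Big]\dd t-f(\gamma_\tau),\qquad U_t=V+g*\rho_t,
\]
among all paths. With $c_f=\min\mathcal L$, we have
\begin{equation}\label{Lam}
\Lambda(f)=-c_f+\frac12\int_0^\tau D(\rho_t)\,\dd t,
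\end{equation}
and $\mu=\rho_\tau$ is the only maximizer in the definition of $\Lambda(f)$.
\end{lemma}

\begin{proof}
We discretize time, as in \cite{loeper}. Let $\theta=\tau/n$. Among measures $\Pi$ on sequences $(\gamma_0,\dots,\gamma_n)$, with marginals $\rho_k$, choose a minimizer of
\[
\int\Big[\sum_{k<n}\frac{|\gamma_{k+1}-\gamma_k|^2}{2\theta}-f(\gamma_n)\Big]\dd\Pi+\theta\sum_{k=0}^n\mathcal E(\rho_k).
\]
It exists by the direct method. Let $\mathcal L_n(\gamma)$ be the expression in brackets plus $\theta\sum_kU_k(\gamma_k)$, where $U_k=V+g*\rho_k$, and let $c_n=\int\mathcal L_n\dd\Pi$.

Vary $\Pi$ in the direction of the law of the translated sequence $\gamma+z$, where $\gamma$ is fixed and $z$ has density $\chi_r$. Whenever $\mathcal L_n(\gamma)<\infty$, minimality gives
\[
c_n\le\mathcal L_n(\gamma)+Cr^2-\theta\sum_k(g-g*\chi_r)*\rho_k(\gamma_k).
\]
Letting $r\to0$, we get $\mathcal L_n\ge c_n$ everywhere. Equality holds $\Pi$-almost everywhere, and hence on $\supp\Pi$ by lower semicontinuity. Since $g-g*\chi_r\ge1/r$ on $B(0,cr)$, the same inequality gives $\rho_k(B(\gamma_k,cr))\le Cr^3/\theta$ for $\gamma\in\supp\Pi$. Thus $\rho_k$ has a density bounded by $C/\theta$, and $U_k\in W^{2,p}_{\rm loc}$ for all $p<\infty$.

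Comparison with a fixed measure on constant sequences shows that $c_n\le C$. By \eqref{V}, the sequences in $\supp\Pi$ are then bounded uniformly in $n$. As minimizers of $\mathcal L_n$, they satisfy
\begin{equation}\label{EL}
\sum_{l=k\pm1}(\gamma_l-\gamma_k)=\theta^2\nabla U_k(\gamma_k)-\theta\,\mathbf 1_{k=n}\nabla f(\gamma_n),
\end{equation}
where indices outside $\{0,\dots,n\}$ are omitted.

We next remove the factor $1/\theta$ from the density bound. For $l=k\pm1$, the pair $(\gamma_k,\gamma_l)$ is an optimal coupling for the quadratic cost, since otherwise gluing optimal couplings would lower the functional. We apply the theorems of Brenier \cite{brenier} and McCann \cite{mccann} for absolutely continuous marginals. They state that $\gamma_l=\Theta_{kl}(\gamma_k)$, where $\Theta_{kl}$ is the gradient of a convex function, and that $\rho_k=(\rho_l\circ\Theta_{kl})\det\nabla\Theta_{kl}$ holds $\rho_k$-almost everywhere, with the pointwise derivative. Put $\ell_k=\ln\rho_k(\gamma_k)$. Almost surely,
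\[
\ell_k-\ell_l=\ln\det\nabla\Theta_{kl}\le\operatorname{tr}\nabla\Theta_{kl}-3 .
\]
Differentiate \eqref{EL} with respect to $\gamma_k$ at density points of $\{\rho_k>0\}$, and take the trace. With $A=\|\Delta V\|_\infty+\|\Delta f\|_\infty$, we obtain
\begin{equation}\label{maxp}
\sum_{l=k\pm1}(\ell_k-\ell_l)\le\theta^2(A-4\pi e^{\ell_k})+\theta A\,\mathbf 1_{k=n}.
\end{equation}
Choose $k$ to maximize $\ell_k-A(k\theta)^2/\tau$. The left side of \eqref{maxp} is then at least $-2A\theta^2/\tau$ if $k<n$, and at least $A\theta$ if $k=n$. In both cases $4\pi e^{\ell_k}\le A+2A/\tau$. Since every other $\ell_j$ is at most $\ell_k+A\tau$, all the densities are bounded by a constant $M$ independent of $n$.

Now $\nabla U_k$ is uniformly bounded on bounded sets, and \eqref{EL} gives $|\gamma_{k+1}-\gamma_k|\le C\theta$. Interpolate linearly and take a weak subsequential limit as $n\to\infty$, again called $\Pi$. If $k\theta\to t$, then $\rho_k\to\rho_t$ weakly with common bounds on densities and supports. Hence $\rho_t\le M$ and $U_k\to U_t$ uniformly. Each path in the limiting support is a uniform limit of discrete minimizers. By lower semicontinuity of the kinetic term, and comparison with samples of any other $H^1$ path, it minimizes $\mathcal L$.

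Finally, any $\Pi'$ of finite action satisfies
\[
\mathcal J(\Pi')-\rho_\tau'(f)=\int\mathcal L\,\dd\Pi'+\frac12\int_0^\tau\big[D(\rho_t'-\rho_t)-D(\rho_t)\big]\dd t .
\]
This proves \eqref{Lam}. For a minimizer $\Pi'$ it forces $\rho_t'=\rho_t$ for almost every $t$, and then for every $t$ by continuity.
\end{proof}

The paths of $\supp\Pi$ satisfy $\ddot\gamma=\nabla U_t(\gamma)$ and $\dot\gamma_0=0$. In particular they are bounded in $C^2$.

\subsection*{IV. Proof of Theorem \ref{T1}}

Let $Z(f)=\Tr\big(e^{-\beta H/h}e^{2N\mu_N(f)/h}\big)$, the trace being over antisymmetric states. Let $C_b^\infty$ be the space of smooth functions that are bounded together with all their derivatives. We prove that
\begin{equation}\label{goal}
\lim_{N\to\infty}\frac h{2N}\ln Z(f)=\Lambda(f)\qquad(f\in C_b^\infty),
\end{equation}
and that the upper bound holds for all $f$ allowed in Lemma \ref{L3}. Throughout, $\Pi$, $\rho_t$ and $U_t$ are those of that lemma.

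{\it Upper bound.} Removing the antisymmetric projection bounds $Z(f)$ by $2^N$ times the squared Hilbert--Schmidt norm of $e^{N\mu_N(f)/h}e^{-\tau H/h}$ on $L^2(\R^{3N})$. In the Feynman--Kac formula for this kernel, apply \eqref{split} and \eqref{Flow} with $\rho=\rho_t$ at time $t$. The path integral factorizes, and
\[
\frac h{2N}\ln Z(f)\le\frac12\int_0^\tau D(\rho_t)\,\dd t+\frac h2\ln\iint e^{2f(x)/h}p(x,y)^2\,\dd x\dd y+o(1).
\]
Here $p(x,y)$ is the one-particle propagator from $(0,y)$ to $(\tau,x)$ in the potential $U_t$. The Laplace principle for Brownian bridges (the theorems of Schilder and Varadhan \cite{DZ}) gives $e^{f(x)/h}p(x,y)\le e^{(-c_f+o(1))/h}$, uniformly on compact sets. Comparison with a harmonic oscillator gives $p(x,y)\le Ch^{-3/2}e^{(C-c|x|^2-c|y|^2)/h}$, which controls the rest of the integral. By \eqref{Lam}, the upper limit is at most $\Lambda(f)$.

{\it The weight.} Let $f\in C_b^\infty$. Fix a small $\eta>0$, and put
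\[
\lambda=\sqrt{\ln(1/\eta)},\qquad \bar\rho_t=\rho_t*\chi_\eta,\qquad \bar J_t=\int\dot\gamma_t\,\chi_\eta(\cdot-\gamma_t)\,\dd\Pi,\qquad \bar U_t=V+g*\bar\rho_t .
\]
Then $\partial_t\bar\rho+\dv\bar J=0$. The density bound, Newton's theorem and the estimate $|\nabla^2g*\chi_\eta(x)|\le C(\eta+|x|)^{-3}$ give
\begin{equation}\label{Ub}
|\bar U-U|\le C\eta^2,\qquad |\nabla\bar U-\nabla U|\le C\eta,\qquad |\nabla^2\bar U|\le C\lambda^2 .
\end{equation}
With $B$ a standard Brownian motion, define
\[
e^{\phi_t(x)/h}=\mathbb E\,e^{G[x+\sqrt h\,B_{\cdot-t}]/h},\qquad G[\xi]=f(\xi_\tau)-\int_t^\tau\bar U_s(\xi_s)\,\dd s .
\]
Thus $\phi_\tau=f$, $\phi\le C$, and
\begin{equation}\label{HJ}
\partial_t\phi+\tfrac12|\nabla\phi|^2+\tfrac h2\Delta\phi=\bar U .
\end{equation}
For $t<\tau$, the function $e^{\phi/h}$ has Gaussian decay by \eqref{V}. At fixed $h$ and $\eta$, the derivatives of $\phi$ grow polynomially. Indeed, they are polynomials in moments of derivatives of $G$ under a measure whose density with respect to Wiener measure is at most $\exp(O(1+|x|^2))$.

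We claim that, for all large $N$,
\begin{equation}\label{vel}
\nabla^2\phi_t\ge-C\lambda,\qquad |\nabla\phi_t(x)-\dot\gamma_t|\le C\lambda(|x-\gamma_t|+\eta)\quad(x\in\R^3,\ \gamma\in\supp\Pi).
\end{equation}
For the first bound, let $q(s)=e^{-\lambda(s-t)}$. In the formulas for $\phi_t(x\pm z)$, use the Cameron--Martin formula to replace the constant shifts $\pm z$ by $\pm zq(s)$. Then apply the Cauchy--Schwarz inequality to the product of the two expectations. The stochastic integrals cancel, and \eqref{Ub} gives
\[
\phi_t(x+z)+\phi_t(x-z)-2\phi_t(x)\ge-|z|^2\Big(\|\nabla^2f\|_\infty+\int_t^\tau(\dot q^2+C\lambda^2q^2)\,\dd s\Big)\ge-C\lambda|z|^2 .
\]

For the second bound, the Laplace principle shows that, as $h\to0$, $\phi$ converges locally uniformly in $(t,x)$ to
\[
\phi^0_t(x)=\sup_{\xi_t=x}\Big\{G[\xi]-\frac12\int_t^\tau|\dot\xi|^2\,\dd s\Big\}.
\]
Write $b(\xi)=\int_0^t[\frac12|\dot\xi|^2+\bar U_s(\xi_s)]\dd s$. Concatenating paths and using \eqref{Ub}, we have $\phi_t^0(\xi_t)\le b(\xi)-c_f+C\eta^2$ for every $\xi$. For $\gamma\in\supp\Pi$ we also have $\phi^0_t(\gamma_t)\ge b(\gamma)-c_f-C\eta^2$. Take $\xi_s=\gamma_s+ze^{-\lambda(t-s)}$. Taylor's formula, \eqref{Ub}, and the equations $\ddot\gamma=\nabla U$, $\dot\gamma_0=0$ give
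\[
b(\xi)\le b(\gamma)+z\cdot\dot\gamma_t+C\eta|z|+C\lambda|z|^2 .
\]
Consequently
\[
\phi^0_t(\gamma_t+z)-\phi^0_t(\gamma_t)-z\cdot\dot\gamma_t\le C\lambda(|z|^2+\eta^2).
\]
For large $N$ the same inequality holds for $\phi$, with a larger $C$. This follows from convergence for bounded $z$, and from $\phi\le C$ for large $z$. After adding $C\lambda|z|^2$, its left side is a convex function of $z$ that vanishes at $0$ and is at most $C\lambda(|z|^2+\eta^2)$. The gradient of such a function is at most $C\lambda(|z|+\eta)$ in norm. This proves \eqref{vel}.

{\it Lower bound.} Apply Sections I and II with $\bar\rho$, $\bar J$ and $\bar U$. Every point of $\supp\bar\rho_t$ is within $\eta$ of some $\gamma_t$. So \eqref{vel} implies \eqref{hyp}, with $C\lambda$ in place of $\lambda$. By \eqref{HJ}, $\zeta=\frac h2\Delta\phi\ge-Ch\lambda$. Taking the Laplacian of \eqref{HJ} shows that the fourth derivatives in \eqref{freq} cancel:
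\[
\dot\zeta+\frac{h^2}4\Delta^2\phi=\frac h2\big(\Delta\bar U-|\nabla^2\phi|^2\big)\le\frac h2\|\Delta V\|_\infty .
\]
Here $|\nabla^2\phi|$ is the Hilbert--Schmidt norm. Lemmas \ref{L1} and \ref{L2} now show that $y=\langle K_t\rangle+C_1\varepsilon+Ch\lambda$ satisfies
\begin{equation}\label{gron}
y\ge0,\qquad \frac{\dd y}{\dd t}\le C\lambda y\qquad(0<t<\tau).
\end{equation}

Let $\Phi_0$ be the normalized trial state for $\bar\rho_0$. Put $\Psi_0=e^{-N\mu_N(\phi_0)/h}\Phi_0$ and $\Psi_t=e^{-tH/h}\Psi_0$. These functions are antisymmetric, and $\Psi_0\in C_c^\infty$. One integration by parts and \eqref{vel} give $|\langle\mu_N(\zeta_0)\rangle|\le C\lambda(\langle T\rangle/N)^{1/2}$. By \eqref{trial}, $y(0)\le C\eta^2+o(1)$, and therefore
\[
\limsup_{N\to\infty}\int_0^\tau\langle K_t\rangle\,\dd t\le C\eta^2e^{C\sqrt{\ln(1/\eta)}} .
\]
The right side tends to zero with $\eta$. (A similar gain of a square root for second-order dynamics is used in \cite{LP}.)

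Translating the paths of $\supp\Pi$ shows that $\phi_0^0\ge-c_f-C\eta$ near $\supp\bar\rho_0$. Hence $\frac hN\ln\|\Psi_0\|\le c_f+C\eta+o(1)$. A squared Hilbert--Schmidt norm dominates the squared operator norm, so $Z(f)\ge\|\Phi_\tau\|^2/\|\Psi_0\|^2$. Integrating \eqref{norm} gives
\[
\liminf_{N\to\infty}\frac h{2N}\ln Z(f)\ge\frac12\int_0^\tau D(\bar\rho_t)\,\dd t-c_f-C\eta-C\eta^2e^{C\sqrt{\ln(1/\eta)}} .
\]
Letting $\eta\to0$ and using \eqref{Lam} proves \eqref{goal}.

{\it From moments to probabilities.} We use the abstract G\"artner--Ellis theorem \cite[Corollary 4.6.14]{DZ}. It concerns exponentially tight laws on a locally convex Hausdorff space. If their limiting logarithmic moment generating function exists, is finite and is Gateaux differentiable, then they satisfy the large deviation principle, with its Legendre transform as rate function.

Take the space of finite signed measures in duality with $C_b^\infty$. The probability measures form a closed subset, on which the topology is the weak one. The upper bound for $f=\sqrt{1+|x|^2}$, together with \eqref{goal} for $f=0$, gives exponential tightness. By \eqref{goal},
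\[
\frac hN\ln\mathbb E\,e^{2N\mu_N(f)/h}\to2\Lambda(f)-2\Lambda(0)=\sup_\mu\,[\mu(2f)-I_\beta(\mu)] .
\]
This limit is Gateaux differentiable, because the maximizer is unique and $I_\beta$ has compact sublevel sets. Since $I_\beta$ is convex and lower semicontinuous, it is the Legendre transform of the limit. This proves Theorem \ref{T1}. \qed

\subsection*{V. Proof of Theorem \ref{T2}}

Let $V=|x|^2/2$. For a probability measure $\mu$, let $r_\mu(m)$, $0<m<1$, be the quantile function of $|x|$ under $\mu$. Put
\[
\mathcal R_\beta(\mu)=2\int_0^1S_\beta(m^{1/3},r_\mu(m))\,\dd m .
\]

{\it Positive temperature.} Spherical averaging lowers $D$, by convexity. Newton's theorem therefore gives
\[
\mathcal E(\mu)\ge\int_0^1\Big[\frac{r_\mu(m)^2}2+\frac m{r_\mu(m)}\Big]\dd m=\frac9{10}+\int_0^1W_{m^{1/3}}(r_\mu(m))\,\dd m,
\]
with equality for radial $\mu$. In particular $\min\mathcal E=9/10$, attained at the uniform measure $\rho_\star$ on the unit ball.

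For any path measure, optimality of the monotone coupling on the line gives $\int|r_{\rho_t}-r_{\rho_s}|^2\dd m\le\int|\gamma_t-\gamma_s|^2\dd\Pi$. So the quantile paths have total kinetic energy at most that of $\Pi$. It follows that $I_\beta\ge\mathcal R_\beta$.

Conversely, let $\mu$ be radial. For each $m$, let $s_m(t)$ be the unique minimizer defining $S_\beta(m^{1/3},r_\mu(m))$. Use the paths $s_m(t)\,e$, with $m$ uniform in $(0,1)$ and $e$ uniform on the sphere. Then
\[
\frac12D(\rho_t)=\iint_{m'<m}\frac{\dd m'\dd m}{\max(s_m,s_{m'})}\le\int_0^1\frac m{s_m}\,\dd m .
\]
Thus $I_\beta(\mu)=\mathcal R_\beta(\mu)$ for radial $\mu$.

The function $S_\beta(a,\cdot)$ is convex, nonnegative and zero at $a$. If $\kappa<\kappa_L^\star$, then on the closed set $\{\mu(|x|<L)\le\kappa\}$ we have $r_\mu(m)\ge L$ for $m>\kappa$. Hence $\mathcal R_\beta\ge\psi_L(\kappa)$ on this set. The same holds on $\{\mu(|x|\le L)\ge\kappa\}$ if $\kappa>\kappa_L^\star$. Since $\psi_L$ is continuous and monotone on each side of $\kappa_L^\star$, Theorem \ref{T1} gives the upper bound for $N_L/N$.

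For the lower bound, take the radial measure with quantile function
\begin{equation}\label{target}
r(m)=\begin{cases}\min(m^{1/3},L-\epsilon),&m\le\kappa,\\ \max(m^{1/3},L+\epsilon),&m>\kappa .\end{cases}
\end{equation}
It gives mass $\kappa$ to the ball and no mass to its boundary. So the mass of the ball is weakly continuous at this measure. Its cost $\mathcal R_\beta$ tends to $\psi_L(\kappa)$ as $\epsilon\to0$. This proves the theorem for $\beta<\infty$.

{\it Zero temperature: upper bound.} For $\rho=\rho_\star$ we have $D(\rho_\star)=6/5$ and $U=\frac32+\zeta_\star$, where $\zeta_\star=W_1(|x|)\mathbf 1_{|x|>1}\ge0$. So \eqref{split} reads
\begin{equation}\label{Kstar}
H/N-\tfrac9{10}=T/N+F+\mu_N(\zeta_\star).
\end{equation}
By \eqref{Flow} and \eqref{trial}, the ground state energy satisfies $E_N/N\to9/10$.

Let $\Psi$ be any normalized eigenstate with $E_N/N\to9/10$. For each finite $\beta$ we have $|\Psi\rangle\langle\Psi|\le e^{-\beta(H-E_N)/h}$, and \eqref{goal} gives $\frac hN\ln Z(0)\to-9\beta/10$. Hence probabilities in $\Psi$ are at most $e^{o(N/h)}$ times the corresponding Gibbs probabilities.

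Moreover, $S_\beta\uparrow S_\infty$ as $\beta\to\infty$. Indeed, the zero-energy trajectory shows that $S_\beta\le S_\infty$. A minimizer in \eqref{Sb} must therefore visit $\{W_a\le S_\infty/\tau\}$, and the inequality $\frac12\dot s^2+W_a\ge|\dot s|\sqrt{2W_a}$ gives the matching limit. Letting $\beta\to\infty$ in the two tail bounds above proves the upper bound for $\Psi$.

{\it Zero temperature: lower bound.} Let $X_0:[0,\infty)\to[0,\infty)$ be smooth, with $X_0'>0$ and $X_0(a)=a$ for small and for large $a$. For $t\le0$, solve
\begin{equation}\label{ode}
\partial_tX=w(X,a),\qquad w(s,a)=(s-a)\sqrt{1+2a/s}.
\end{equation}
Since $w^2=2W_a$, we have $\partial_t^2X=X-a^3/X^2$.

The ratio $Y=X/a$ solves $\partial_tY=w(Y,1)$. This autonomous equation has a simple zero at $Y=1$, with slope $\sqrt3$, and becomes linear in a smooth coordinate. Hence $X_t(a)-a$ and all its derivatives are $O(e^{\sqrt3t})$. They vanish for $a$ outside a fixed compact subset of $(0,\infty)$. Also
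\[
\partial_aw=-\frac{3a/s}{\sqrt{1+2a/s}}<0 .
\]
Differentiating \eqref{ode} in $a$ and integrating backward from $t=0$ therefore shows that $\partial_aX>0$. As $\partial_aX\to1$ uniformly when $t\to-\infty$, this derivative is bounded above and away from zero.

Let $\rho_t$ be the image of $\rho_\star$ under the diffeomorphism $x\mapsto X_t(|x|)\,x/|x|$, and let $v_t$ be the velocity field of this flow on all of $\R^3$. The densities are uniformly bounded. The field $v_t$ is smooth and radial, with fixed compact support, and all its derivatives are $O(e^{\sqrt3t})$. Write $v_t=\nabla\varphi_t$ with $\varphi_t(0)=0$.

Use the weight $\phi_t=\varphi_t+\int_0^tU_s(0)\,\dd s$ and the solution $\Psi_t=e^{-tE_N/h}\Psi$. Then $\zeta_t(0)=0$. At radius $X_t(a)$, the radial derivative of $\zeta$ is the force minus the acceleration:
\[
\Big(X-\frac{\min(a,1)^3}{X^2}\Big)-\partial_t^2X=\frac{(a^3-1)_+}{X^2}.
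\]
So at that radius
\[
\zeta=\int_0^a(b^3-1)_+\frac{\partial_bX_t(b)}{X_t(b)^2}\,\dd b\ge0,\qquad |\dot\zeta|\le Ce^{\sqrt3t}\zeta .
\]
Lemma \ref{L1} applies with $J=\rho v$, $\eta=N^{-1/3}$ and $\lambda=Ce^{\sqrt3t}$. By Lemma \ref{L2}, the nonnegative function $y=\langle K_t\rangle+2C_1N^{-2/3}+h^2$ satisfies $\dd y/\dd t\le Ce^{\sqrt3t}y$.

As $t\to-\infty$ at fixed $N$, the normalized state tends to $\Psi$ in the form norm of $H$. Also $\zeta_t\to\zeta_\star$ and $g*\rho_t\to g*\rho_\star$ uniformly. By \eqref{Kstar}, $\langle K_t\rangle\to E_N/N-9/10$. Since $e^{\sqrt3t}$ is integrable on $(-\infty,0]$,
\[
\sup_{t\le0}y(t)\le C\big(|E_N/N-\tfrac9{10}|+N^{-2/3}\big)\to0 .
\]
Now $\langle F\rangle\le\langle K_t\rangle$. By Section I, $\mu_N\to\rho_t$ in probability in the tilted state, for every $t\le0$.

Differentiating the normalization of that state in $t$ and using dominated convergence, we get
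\begin{align*}
\frac h{2N}\ln\big(\Psi,e^{2N\mu_N(\varphi_0)/h}\Psi\big)&=\int_{-\infty}^0\langle\mu_N(\partial_t\varphi_t)\rangle\,\dd t\\
&\longrightarrow\int_{-\infty}^0\rho_t(\partial_t\varphi_t)\,\dd t=\rho_0(\varphi_0)-\int_{-\infty}^0\rho_t(|v_t|^2)\,\dd t .
\end{align*}
By \eqref{ode}, $\int_{-\infty}^0(\partial_tX)^2\dd t=S_\infty(a,X_0(a))$. So the last integral is $\frac12\mathcal R_\infty(\rho_0)$.

Let $\mathcal G$ be an open neighborhood of $\rho_0$ on which $|\mu(\varphi_0)-\rho_0(\varphi_0)|<\epsilon$. Its probability in the tilted state at $t=0$ tends to one. Undoing the tilt gives
\[
\liminf_{N\to\infty}\frac hN\ln\mathbb P_\Psi(\mu_N\in\mathcal G)\ge-\mathcal R_\infty(\rho_0)-2\epsilon .
\]
Since $\epsilon$ is arbitrary, the lower bound $-\mathcal R_\infty(\rho_0)$ holds for every neighborhood of $\rho_0$.

Finally, the nondecreasing function $a\mapsto r(a^3)$ in \eqref{target} is a bounded almost everywhere limit, on $[0,1]$, of admissible maps $X_0$. The corresponding measures converge weakly. Their costs also converge, because $S_\infty$ is continuous on $[0,1]\times[0,\infty)$. The lower bound therefore extends to the measures \eqref{target}, and the argument used at positive temperature completes the proof of Theorem \ref{T2}. \qed

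\begin{thebibliography}{99}
\bibitem{haller} E. Haller et al., Nature Phys. {\bf 11}, 738 (2015).
\bibitem{MMSV} R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, Phys. Rev. Lett. {\bf 112}, 254101 (2014), arXiv:1404.0575.
\bibitem{MMSV2} R. Marino, S. N. Majumdar, G. Schehr and P. Vivo, arXiv:1601.03178.
\bibitem{SLMS} N. R. Smith, P. Le Doussal, S. N. Majumdar and G. Schehr, arXiv:2106.05014.
\bibitem{berman} R. J. Berman, Commun. Math. Phys. {\bf 327}, 1 (2014).
\bibitem{GLS} G. Gouraud, P. Le Doussal and G. Schehr, EPL {\bf 137}, 50003 (2022).
\bibitem{DLS} G. Del Vecchio Del Vecchio, P. Le Doussal and G. Schehr, arXiv:2605.05431.
\bibitem{abanov} A. G. Abanov, arXiv:cond-mat/0504307.
\bibitem{YK} H.-C. Yeh and A. Kamenev, Phys. Rev. A {\bf 101}, 023623 (2020).
\bibitem{AG} A. G. Abanov and D. M. Gangardt, arXiv:2412.11686.
\bibitem{KA} B. A. Khanikati and A. G. Abanov, arXiv:2608.26640.
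\bibitem{shape} {\it The shape of rare charge fluctuations in quantum ground states}, arXiv:2612.39868.
\bibitem{GLM} G. Gallavotti, J. L. Lebowitz and V. Mastropietro, arXiv:cond-mat/0107295.
\bibitem{CNS} N. Crawford, S. Ng and S. Starr, arXiv:1410.3928.
\bibitem{HJJ} C. Hirsch, S. Jansen and P. Jung, Probab. Math. Phys. {\bf 3}, 381 (2022).
\bibitem{JLM} B. Jancovici, J. L. Lebowitz and G. Manificat, J. Stat. Phys. {\bf 72}, 773 (1993).
\bibitem{CGZ} D. Chafa\"i, N. Gozlan and P.-A. Zitt, Ann. Appl. Probab. {\bf 24}, 2371 (2014).
\bibitem{CFLV} F. D. Cunden, P. Facchi, M. Ligab\`o and P. Vivo, J. Stat. Mech. (2017) 053303.
\bibitem{AN} S. Agmon and L. Nirenberg, Commun. Pure Appl. Math. {\bf 20}, 207 (1967).
\bibitem{poon} C.-C. Poon, Commun. Partial Differ. Equ. {\bf 21}, 521 (1996).
\bibitem{serfaty} S. Serfaty, with an appendix joint with M. Duerinckx, Duke Math. J. {\bf 169}, 2887 (2020).
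\bibitem{GP} F. Golse and T. Paul, Commun. Pure Appl. Math. {\bf 75}, 1332 (2022).
\bibitem{loeper} G. Loeper, Arch. Ration. Mech. Anal. {\bf 179}, 153 (2006).
\bibitem{cosmo} Y. Brenier et al., Mon. Not. R. Astron. Soc. {\bf 346}, 501 (2003).
\bibitem{onsager} L. Onsager, J. Phys. Chem. {\bf 43}, 189 (1939).
\bibitem{brenier} Y. Brenier, Commun. Pure Appl. Math. {\bf 44}, 375 (1991).
\bibitem{mccann} R. J. McCann, Adv. Math. {\bf 128}, 153 (1997).
\bibitem{DZ} A. Dembo and O. Zeitouni, {\it Large Deviations Techniques and Applications}, 2nd ed. (Springer, 1998).
\bibitem{LP} D. Lazarovici and P. Pickl, Arch. Ration. Mech. Anal. {\bf 225}, 1201 (2017).
\end{thebibliography}

\end{document}
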